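\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\no}{\mathit{not}\;}
\newcommand{\lar}{\leftarrow}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\val}{\mathit{val}}

\begin{document}

\title{\bf The Limits of the Completion Method:\\
A Dichotomy for a Class of Graph Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fages' theorem lets a satisfiability solver do the work of an answer set
solver on tight programs. For other programs, the completion can be repaired
with new atoms. We determine how many are needed for a class of schematic
programs. These programs define unary predicates on a graph by positive
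recursion along its edges, and require or forbid defined atoms at all
vertices. If the recursion follows edges in one direction, they may also have
an existential goal. Translations are schematic programs with boundedly many
variables per rule and with new atoms attached to vertices and edges. For
each program in the class, either a constant number of new atoms per vertex
and edge is enough, or $\Theta(\log n)$ are necessary and sufficient on
graphs with up to $n$ vertices. The second case occurs exactly when the
program simulates the reachability test in the usual encoding of Hamiltonian
cycles. It is decidable which case holds.
\end{abstract}

\section{Introduction}

Our subject is the range of the {\em completion method}, which finds answer
sets (Gelfond and Lifschitz 1988) by handing the completion of a program
(Clark 1978) to a satisfiability solver. The method is correct for tight
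programs (Fages 1994). Babovich, Erdem and Lifschitz [2000] extended it to
programs that are tight on the models of their completion. They ended with a
program on which it fails, the encoding of Hamiltonian cycles. We ask which
programs are like that one, and which can be brought within reach of the
method at little cost.

Consider the rules
\begin{verbatim}
   reachable(V) :- start(V).
   reachable(V) :- in(U,V), reachable(U).
\end{verbatim}
Their completion has spurious models, in which the vertices of a cycle
support each other. How much this matters depends on what we ask about
{\tt reachable}.

Suppose we ask that one target vertex be reachable. Then there is an easy
repair. Guess a set of edges so that no two leave the same vertex and none
leaves the target. Require the target, and the source of each guessed edge,
to be a start vertex or to be entered by a guessed edge. Walking backward
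from the target, we can never return to a vertex, and so we arrive at a
start. The repair takes a constant number of new atoms per edge.

The Hamiltonian cycle program asks instead that {\em every} vertex be
reachable. No repair of this kind exists for it, essentially because
connectivity is not in monadic NP (Fagin 1975). The general remedy is to
write out a level mapping in binary (Janhunen 2004), and that takes on the
order of $\log n$ new atoms per vertex and edge.

We prove that these are the only two possibilities for a class of programs
with unary recursion on graphs. The class contains both examples, and also
programs with nonlinear and mutual recursion. Its members either have no
existential goal or follow edges in one direction only. For each of them, one
of two things happens. Either a bounded number of paths, together with
derivations of bounded depth, always suffices to justify the required atoms,
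and then a single tight translation works for all graphs. Or the program
contains a copy of the reachability test of the Hamiltonian cycle program,
and then binary level mappings are optimal up to a constant factor.
Optimality here is among schematic translations that have boundedly many
variables per rule and attach new atoms to vertices and edges. So, within
this class, the example of Babovich, Erdem and Lifschitz is the only
obstacle. Its presence can be detected by an algorithm.

The idea of the proof is that a spurious model of the completion can be
imitated by a genuine one. A long derivation contains a stretch that can be
repeated. When copies of the stretch are arranged in a line they derive their
atoms; when they are arranged in a cycle they merely support them. We show
that a program that needs many long derivations can be made to notice the
failure of any one copy.

Earlier extensions of the completion method apply to all normal programs and
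pay for it with loop formulas (Lin and Zhao 2004), with levels (Janhunen
2004), or with predicates of higher arity (Asuncion et al.\ 2012). Lifschitz
and Razborov [2006] showed, under a complexity assumption, that short
translations cannot do without new atoms. The two examples above are well
understood in finite model theory (Ajtai and Fagin 1990; Fagin, Stockmeyer
and Vardi 1995; Schwentick 1996), and logarithmic bounds for particular graph
problems are known in the theory of locally checkable proofs (G\"o\"os and
Suomela 2016). We use the methods of that literature for the last step of the
lower bound. What is new is the classification of all programs in the class.
The closest classifications concern other boundaries: boundedness and
first-order definability (Cosmadakis et al.\ 1988; Ajtai and Gurevich 1994),
and the AC$^0$/NL/P trichotomy for the description logic $\cal EL$ (Lutz and
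Sabellek 2017). Pumping arguments related to ours are standard there. Dawar
and Janin [2004] studied a neighboring question, the power of monadic NP to
express modal properties of finite graphs.

First we state the theorem. Then we construct the translations, find the
reachability test in the remaining programs, and prove the lower bound. A
corollary gives a converse of Fages' theorem for programs of the same shape
with unrestricted negation. An example shows that adding one recursive rule
can make a hard program easy.

\section{Dichotomy Theorem}

Answer sets, completion and tightness are reviewed in the appendix.

Fix finitely many unary and binary {\sl input predicates}. A {\sl graph} $A$
consists of vertices $1,\dots,N$ and a set of ground input atoms. A binary
atom $e(u,v)$ in $A$ is an {\sl edge}. The {\sl color} of a vertex is the set
of unary input predicates that hold at it. Variables range over vertices.

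A {\sl graph program} $\Pi$ has a finite set $P$ of unary {\sl defined
predicates}, including $\ok$, $\bad$ and $g$. We write $w$ for $|P|$. The
program has finitely many rules of the forms
\begin{align}
p(X) &\lar L_1,\dots,L_m, \label{vertex}\\
p(X) &\lar e(Y,X),\ q(Y), \label{forward}\\
p(X) &\lar e(X,Y),\ q(Y). \label{backward}
\end{align}
Here $p,q\in P$, and $e$ is an input predicate. Each $L_i$ is $q(X)$ with
$q\in P$, or is $a(X)$ or $\no a(X)$ with $a$ an input predicate.
Rules~(\ref{backward}) are called {\sl backward}. (A longer body whose binary
atoms form a tree can be broken into such rules with more defined
predicates.) The program also has the constraints
$$\bot\lar\bad(X),\qquad \bot\lar\no\ok(X).$$
Finally, it may {\sl have a goal}, that is, the two rules
$$\goal\lar g(X),\qquad \bot\lar\no\goal.$$
We say that $\Pi$ {\sl accepts} $A$ if $\Pi\cup A$ has an answer set.

A {\sl translation} is a finite schematic program $\Sigma$ without object
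constants or function symbols, subject to the following conditions. Input
predicates occur only in bodies. The other predicates, called {\sl
auxiliary}, have arity at most~2. A rule with a binary head $p(X,Y)$ has an
unnegated input atom $e(X,Y)$ or $e(Y,X)$ in its body. Apart from this,
bodies are arbitrary, and they may contain $X\neq Y$ and $Y=X+1$. Thus a
translation with $b$ auxiliary predicates has $O(b)$ new atoms per vertex and
edge that can be true. We call $\Sigma$ {\sl correct} for $A$ if the
completion of the ground program $\Sigma\cup A$ is satisfiable exactly when
$\Pi$ accepts~$A$. We do not require $\Sigma$ to be tight, so the lower
bounds cover any reason for trusting its completion.

A {\sl labeling} of a graph assigns a subset of $P$ to each vertex.
Inclusions between labelings are understood pointwise. For $S\subseteq P$,
let $\cl_v(S)$ be the closure of $S$ under rules~(\ref{vertex}) at~$v$; it
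depends on $v$ only through its color. Let $e[S]$ be the set of predicates
$p$ for which $\Pi$ has a rule~(\ref{forward}) with $q\in S$. Define
$\bar e[S]$ in the same way from rules~(\ref{backward}). A labeling $\sigma$
is {\sl closed} if $\cl_v(\sigma(v))=\sigma(v)$ for each vertex, and
$$e[\sigma(u)]\subseteq\sigma(v),\qquad
\bar e[\sigma(v)]\subseteq\sigma(u)$$
for each edge $e(u,v)$. Note that the condition on an edge involves only its
predicate and the labels of its ends. Put
$$(\Phi\sigma)(v)=\cl_v\Bigl(\,\bigcup_{e(u,v)\in A}e[\sigma(u)]\ \cup
\bigcup_{e(v,u)\in A}\bar e[\sigma(u)]\Bigr),$$
and let $\tau_d$ be the result of applying $\Phi$ to the empty labeling $d$
times. The labelings $\tau_d$ increase to the least closed labeling $M_A$,
which is a fixpoint of~$\Phi$. Every fixpoint of $\Phi$ is closed. A map
between graphs that preserves colors and edges carries derivations to
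derivations.

Call $A$ {\sl legal} if every $M_A(v)$ contains $\ok$ and does not contain
$\bad$. Then $\Pi$ accepts $A$ iff $A$ is legal and, in case $\Pi$ has a
goal, some $M_A(v)$ contains~$g$.

Let $k,d\geq1$. A {\sl $(k,d)$-witness} in $A$ is a finite rooted tree with
at most $k$ leaves, whose nodes $x$ carry vertices $v_x$ and sets
$S_x\subseteq P$. Each child $y$ of $x$ comes with an edge $e_y(v_y,v_x)$
of~$A$. We require that the set at the root contain $g$, and that for every
node $x$
\begin{equation}
S_x\subseteq\cl_{v_x}\Bigl(\tau_d(v_x)\ \cup
\bigcup_{y\text{ a child of }x}e_y[S_y]\Bigr).
\label{witness}
\end{equation}
The branches of a witness may be arbitrarily long. We call $\Pi$ {\sl
$(k,d)$-thin} if, in every graph that it accepts,
\begin{enumerate}
\item[(i)] $\ok\in\tau_d(v)$ for all $v$, and
\item[(ii)] there is a $(k,d)$-witness, in case $\Pi$ has a goal.
\end{enumerate}
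It is {\sl thin} if it is $(k,d)$-thin for some $k$ and $d$.

It remains to describe the obstacle. Given a function
$f:\{1,\dots,m\}\to\{0,\dots,m\}$, call $t$ {\sl rooted} if iterating $f$
leads from $t$ to~$0$. With the facts $\mathit{start}(0)$ and
$\mathit{in}(f(t),t)$, the reachability test of the Hamiltonian cycle program
checks that every $t$ is rooted. We refer to this as the {\sl cycle test}.

Suppose we are given two graphs, a {\sl frame} and a {\sl block}. Form a
graph $H(f)$ from the frame and $m$ copies of the block by adding edges of
two kinds. {\sl Chain edges} join the frame to block~1, block $t$ to block
$t+1$, and block $m$ to the frame. {\sl Seam edges} join block $t$ to block
$f(t)$, or to the frame if $f(t)=0$. In each of these five cases the edges
follow a fixed pattern, possibly empty, that does not depend on $m$, $f$
or~$t$. The vertices are numbered frame first and then block by block. We say
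that $\Pi$ {\sl simulates the cycle test} if the frame, block and patterns
can be chosen so that, for all $m$ and $f$, $\Pi$ accepts $H(f)$ iff every
$t$ is rooted.

\begin{theorem}
Let $\Pi$ be a graph program that has no goal or has no backward rules.
\begin{enumerate}
\item[(a)] If $\Pi$ is thin, then some tight translation with at most three
variables per rule is correct for all graphs.
\item[(b)] If $\Pi$ is not thin, then it simulates the cycle test. In that
case, for each fixed $r\geq2$, the least number of auxiliary predicates in a
translation that has at most $r$ variables per rule and is correct for all
graphs with at most $n$ vertices is $\Theta(\log n)$. Moreover, no single
translation is correct for all graphs, even if its bodies may contain $X<Y$.
\item[(c)] It is decidable whether $\Pi$ is thin.
\end{enumerate}
\end{theorem}

The proof takes six lemmas.

\section{Two Translations}

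We use two devices that preserve tightness. To {\sl guess} a predicate $p$ is
to include the rules $p(X)\lar\no p'(X)$ and $p'(X)\lar\no p(X)$, with $p'$
new; for a binary predicate we add an edge to both bodies. To {\sl define} a
predicate is to give rules for it in terms of earlier predicates. By Fages'
theorem, the completion of a program built in this way is satisfiable iff
some guess satisfies its constraints.

\begin{lemma}\label{thin}
Every thin graph program has a tight translation with at most three variables
per rule that is correct for all graphs.
\end{lemma}

\begin{proof}
Let $\Pi$ be $(k,d)$-thin. The operator $\cl_v$ is computed by $w$ rounds of
rules~(\ref{vertex}), so the conditions $p\in\tau_j(X)$ for $j\leq d$ can be
defined without recursion. Require $\ok\in\tau_d(X)$. Guess a labeling, and
require that it be closed and contain $\bad$ nowhere. These constraints can
be met only in legal graphs, and they can be met in all accepted graphs. If
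there is no goal, we are done.

Otherwise, call a pair $(S,i)$ with $S\subseteq P$ and $1\leq i\leq k$ a {\sl
token}. Guess a set of {\sl nodes} $(v,t)$, where $v$ is a vertex and $t$ a
token, and mark some of them as {\sl roots}. Guess also {\sl links}, each
going from a node $(u,t')$ to a node $(v,t)$ along an edge $e(u,v)$. This
takes one binary predicate for each $e,t',t$. Require the following:
\begin{itemize}
\item at most one link leaves each node, and none leaves a root;
\item each node satisfies~(\ref{witness}), with the links that enter it in
the role of children;
\item the token of some root has $g$ in its set.
\end{itemize}
Only the first requirement needs three variables.

Suppose that these requirements are met, and take a root with $g$ in its set.
No node from which links lead to this root lies on a cycle of links, since
the only link leaving a node on a cycle stays on the cycle. Hence these nodes
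form a finite tree. By induction from its leaves, $S\subseteq M_A(v)$ for
each of its nodes $(v,(S,i))$. So $g$ is derived.

Conversely, an accepted graph has a $(k,d)$-witness; take one with the fewest
nodes. No pair $(v_x,S_x)$ occurs twice on a branch, for otherwise the lower
subtree could replace the upper one. Hence each pair occurs at most $k$
times. Numbering its occurrences turns the witness into nodes and links as
required.
\end{proof}

For one path, this counting argument is the familiar description of a path by
degree conditions; compare the observation of Kanellakis reported by Ajtai
and Fagin [1990].

In applications, the input atoms are generated by another part of the
program, as {\tt in} is in the Hamiltonian cycle example. If that part is
tight and shares only input predicates with $\Pi$, then we can replace $\Pi$
by its translation and obtain a tight program that selects the same sets of
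input atoms. The translation contributes clauses of total size linear in the
number of vertices and candidate edges, provided that ``at most one link'' is
encoded by a sequential counter (Sinz 2005).

The second translation is that of Janhunen [2004], in schematic form.

\begin{lemma}\label{levels}
For every graph program and every $n\geq2$, some tight translation with at
most two variables per rule and $O(\log n)$ auxiliary predicates is correct
for all graphs with at most $n$ vertices.
\end{lemma}

\begin{proof}
Guess a closed labeling that passes the tests on $\ok$, $\bad$ and, if there
is a goal, $g$. For each atom $p(v)$, guess the binary digits of a level
below $wn$. Comparisons of levels at one vertex, or across one edge, can be
defined digit by digit with $O(\log n)$ predicates. Require each atom of the
labeling to be the head of a rule whose body is true and whose defined body
atoms have smaller levels. This last requirement can be met exactly when the
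closed labeling is~$M_A$.
\end{proof}

\section{Finding the Cycle Test}

The following numbers depend only on $w$:
\begin{gather*}
D=2^{4^w},\qquad d_0=(w+1)^{D+1},\qquad d_1=d_0+2^{2^{w(d_0+1)}},\\
d^*=d_1+D+1,\qquad K=2^{w+2^w}+1,\qquad k^*=w^K.
\end{gather*}

\begin{lemma}\label{universal}
If a graph program accepts a graph $A$ that has a vertex $v$ with
$\ok\notin\tau_{d_0}(v)$, then it simulates the cycle test.
\end{lemma}

\begin{proof}
Consider the walks in $A$ that begin at $v$ and have at most $D$ steps. A
step may traverse an edge in either direction, and may undo the previous
step. These walks form a tree $T$, which we regard as a graph. A walk $x$
gets the color of its last vertex $v_x$. It is joined to its parent by an
edge with the predicate and direction of its last step. The map
$x\mapsto v_x$ preserves colors and edges. We use two closed labelings
of~$T$:
$$\alpha(x)=M_A(v_x),\qquad \beta(x)=M_T(x).$$
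Since $M_A$ is a fixpoint of $\Phi$, the label $\alpha(x)$ of a node of depth
less than $D$ can be derived from the $\alpha$-labels of its children alone.

We claim that $\beta$ does not contain $\ok$ at the root. Otherwise, take a
derivation of this atom in $T$ in which no atom is repeated on a branch. A
branch is then a sequence of distinct atoms in which consecutive atoms sit at
equal or adjacent nodes. In a tree of height $h$, such a sequence has fewer
than $(w+1)^{h+1}$ terms. This follows by induction on $h$: at most $w$ terms
sit at the root, and they cut the rest into at most $w+1$ pieces, each inside
the subtree of one child. Mapping the derivation to $A$, we get
$\ok\in\tau_{d_0}(v)$, a contradiction.

For each depth, consider the set of pairs $(\alpha(x),\beta(x))$ that occur
at it. There are at most $D$ such sets, so two depths $i<j\leq D$ have the
same set. For each node $y$ of depth $j$, choose a node $y^*$ of depth $i$
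with the same pair.

The block is the part of $T$ of depth less than $j$. The frame is $A$. There
are no chain edges. Each edge of $T$ between a node $y$ of depth $j$ and its
parent gives a seam edge with the same predicate and direction. It joins the
parent in block $t$ to $y^*$ in block $f(t)$, or to $v_y$ in the frame if
$f(t)=0$.

Label the frame by $M_A$, the rooted blocks by $\alpha$, and the other blocks
by~$\beta$. A block that is not rooted is joined only to blocks that are not
rooted. Hence each seam edge has the same end labels as the edge of $T$ that
it copies, and the labeling is closed. If some block is not rooted, then
$\ok$ is not derived at its root, and $H(f)$ is not accepted.

If all blocks are rooted, then the whole labeling is derived. This is clear
for the frame. For the blocks, use induction on the number of steps from $t$
to~$0$, and within a block proceed from the deepest nodes to the root. So the
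labeling is $M_{H(f)}$. It has the same set of labels as $M_A$, and $H(f)$ is
accepted.
\end{proof}

The case of a goal is harder, because the failure of any one block has to be
reported to a single vertex, and no other vertex may derive $g$ by accident.

\begin{lemma}\label{existential}
Let $\Pi$ be a graph program with a goal and without backward rules. Suppose
that $\Pi$ accepts a graph $A$ in which $\ok\in\tau_{d_0}(v)$ for all $v$,
and which has no $(k^*,d^*)$-witness. Then $\Pi$ simulates the cycle test.
\end{lemma}

\begin{proof}
No set $\tau_{d^*}(v)$ contains $g$, since otherwise a single node would be a
witness. As there are no backward rules, a part of a graph that no edge
enters from outside has the same least labeling as it would have alone.

Call a graph {\sl quiet} if it is legal and $g$ is derived nowhere in it.
Call a subset of $P$ {\sl quiet} if it is a value of the least labeling of a
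quiet graph. We will use the following fact:
\begin{itemize}
\item[$(*)$] If $S_1,\dots,S_s$ are quiet, and
$\cl_v(e_1[S_1]\cup\dots\cup e_s[S_s])$ contains $\ok$ but neither $\bad$ nor
$g$, then this set is quiet too.
\end{itemize}
To see this, take disjoint quiet graphs for $S_1,\dots,S_s$, and lead edges
from them to a new vertex of the color of~$v$.

We will also use the {\sl stack} of $A$ over an interval $i<l\leq j$. Its
vertices are the pairs $(v,l)$, colored like~$v$. For each edge $e(u,v)$ of
$A$ and each $l>i+1$, it has an edge $e((u,l-1),(v,l))$. In addition, each
edge $e(u,v)$ gives an $e$-edge into $(v,i+1)$ whose source is yet to be
chosen; we call it an {\sl open edge for $u$}. Suppose that
$\sigma_i,\dots,\sigma_j$ are labelings of $A$ with
$\sigma_{l+1}=\Phi\sigma_l$, and that each open edge for $u$ comes from a
vertex labeled $\sigma_i(u)$. Then the labels $\sigma_l(v)$ satisfy the
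fixpoint equation at all vertices $(v,l)$ of the stack.

\medskip\noindent{\sl Step 1: a labeling of $A$ by quiet sets.}
For $d_0\leq l\leq d_1$, let
$$s_l(v)=(\tau_1(v),\dots,\tau_{d_0}(v),\tau_l(v)).$$
By the choice of $d_1$, there are $i<j$ in this range such that $s_i$ and
$s_j$ have the same set of values. For each $u$, choose $u^*$ with
$s_j(u^*)=s_i(u)$. Form a graph $\Gamma$ from the stack over $i<l\leq j$ by
letting each open edge for $u$ come from $(u^*,j)$.

The labeling $(v,l)\mapsto\tau_l(v)$ is a fixpoint in $\Gamma$, so it
contains $M_\Gamma$. Hence neither $\bad$ nor $g$ is derived in~$\Gamma$. By
induction on $h\leq d_0$, the labeling $\tau_h$ computed in $\Gamma$ has the
value $\tau_h(v)$ at $(v,l)$; here we use that $u$ and $u^*$ agree on
$\tau_1,\dots,\tau_{d_0}$. Hence $\ok$ is derived everywhere, and $\Gamma$ is
quiet. So $\sigma_0(v)=M_\Gamma(v,j)$ is a labeling of $A$ by quiet sets, and
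$$\tau_{d_0}\subseteq\sigma_0\subseteq\tau_{d_1}.$$

\medskip\noindent{\sl Step 2: a stack that fails on cycles.}
Let $\sigma_{l+1}=\Phi\sigma_l$. For $l\leq D+1$ we have
$\tau_{d_0}\subseteq\sigma_l\subseteq\tau_{d^*}$, so all values of $\sigma_l$
are quiet by~$(*)$. We now choose $i$, $j$ and $u^*$ anew. There are
$0\leq i<j\leq D$ for which the set of pairs
$(\sigma_l(v),\sigma_{l+1}(v))$ is the same at $l=i$ and at $l=j$. Choose
$u^*$ so that
$$\sigma_j(u^*)=\sigma_i(u),\qquad \sigma_{j+1}(u^*)=\sigma_{i+1}(u).$$
Write $\beta=\sigma_j$ and $\alpha=\sigma_{j+1}=\Phi\beta$.

Each block will contain a copy of the stack over $i<l\leq j$. Its open edges
are the seam edges. An open edge for $u$ in block $t$ comes from $(u^*,j)$ in
block $f(t)$. If $f(t)=0$, it comes from a vertex with least label
$\sigma_{i+1}(u)$ in a quiet graph placed in the frame. No other edges will
enter the stacks or any of the quiet graphs.

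In a rooted block, the least label of $(v,l)$ is $\sigma_{l+1}(v)$, by
induction from the frame. On the stacks of the remaining blocks, both
$(v,l)\mapsto\sigma_{l+1}(v)$ and $(v,l)\mapsto\sigma_l(v)$ are fixpoints,
and the least labeling lies below both. Therefore:
\begin{itemize}
\item[$(**)$] The least label of $(v,j)$ in block $t$ is $\alpha(v)$ if $t$
is rooted, and is contained in $\alpha(v)\cap\beta(v)$ otherwise.
\end{itemize}

\medskip\noindent{\sl Step 3: a tree with many essential leaves.}
Consider finite rooted trees whose nodes $x$ carry vertices $v_x$ of $A$, and
in which the children $y$ of $x$ correspond to distinct edges
$e_y(v_y,v_x)$. The other edges of $A$ into $v_x$ are {\sl unexpanded}
at~$x$. Define
$$\val(x)=\cl_{v_x}\Bigl(\,\bigcup_{y\text{ a child of }x}e_y[\val(y)]
\ \cup\bigcup_{e(u,v_x)\text{ unexpanded}}e[\beta(u)]\Bigr).$$
Since $g$ is derived in $A$, expanding all edges to a sufficient depth gives
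a tree with $g$ in the value of its root. Let $T$ be such a tree with the
fewest nodes. It has the following properties.

First, $\tau_{d_0}(v_x)\subseteq\val(x)\subseteq M_A(v_x)$ by induction, so
every value contains $\ok$ and not $\bad$. By minimality, only the root has
$g$ in its value. By~$(*)$, all other values are quiet.

Second, $T$ has more than $k^*$ leaves. Indeed, the unexpanded edges at $x$
contribute a subset of $\alpha(v_x)\subseteq\tau_{d^*}(v_x)$, so the sets
$S_x=\val(x)$ satisfy~(\ref{witness}) with $d=d^*$.

Third, each node has at most $w$ children. Indeed, some $w$ or fewer edges
account for the whole union in the definition of $\val(x)$. The subtree on
any other edge could be deleted without decreasing $\val(x)$.

Fourth, a leaf $z$ has the value $\alpha(v_z)$, and deleting it has the same
effect as changing its value to $\beta(v_z)$. By minimality and monotonicity,
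if we lower its value to $\alpha(v_z)\cap\beta(v_z)$ and recompute the values
above it, the root loses~$g$.

For a node $x$ other than the root, let $Y_x$ be the family of sets
$S\subseteq\val(x)$ such that the root loses $g$ when the value of $x$ is
lowered to~$S$. This family is closed under subsets. By the second and third
properties, some branch of $T$ has more than $K$ nodes with two or more
children. There are fewer than $K$ possible pairs $(\val(x),Y_x)$. Hence
there are two such nodes $x$ and $x'$, with $x$ different from the root and
$x'$ below $x$, for which
$$\val(x)=\val(x'),\qquad Y_x=Y_{x'}.$$
Call this family $Y$. Choose a leaf $z$ below $x$ that is outside the subtree
of~$x'$.

\medskip\noindent{\sl Step 4: assembly.}
Regard $T$ as a graph, with the colors of the vertices $v_x$ and with edges
directed toward the root. Supply each unexpanded edge $e(u,\cdot)$ from a
private quiet graph, at a vertex with least label $\beta(u)$.

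The block consists of the stack from Step~2 and the subtree of $x$, with $z$
and the subtree of $x'$ removed. The edge that came from $z$ now comes from
the vertex $(v_z,j)$ of the stack. The edge that came from $x'$ is a chain
edge. In block $t>1$ it comes from the copy of $x$ in block $t-1$. In block~1
it comes from a vertex with least label $\val(x)$ in a quiet graph in the
frame. The frame also contains the part of $T$ outside the subtree of~$x$.
There, the edge that came from $x$ now comes from the copy of $x$ in
block~$m$.

Give each vertex its intended label: $\sigma_{l+1}(v)$ at $(v,l)$, the value
at a copy of a tree node, and the least label in a quiet graph. For every $f$
this labeling is a fixpoint, so it contains $M_{H(f)}$. It has $\ok$
everywhere and $\bad$ nowhere, and it has $g$ only at the root of $T$. If all
blocks are rooted, then $(**)$ and induction along the chain show that it
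equals $M_{H(f)}$. In that case $H(f)$ is accepted.

Suppose that block $t$ is not rooted, and let $Z_s$ be the least label of the
copy of $x$ in block~$s$. By $(**)$ and the fourth property,
$Z_t\in Y_x=Y$. If $Z_s\in Y=Y_{x'}$, then lowering the value of $x'$ to
$Z_s$ in $T$ produces at $x$ a member of $Y_x$. This member contains
$Z_{s+1}$, so that $Z_{s+1}\in Y$. Hence $Z_m\in Y_x$, and $g$ is not derived
at the root of~$T$. It is not derived anywhere else, and $H(f)$ is not
accepted.
\end{proof}

\section{The Cost of the Cycle Test}

The completion of $\Sigma\cup A$ is satisfiable iff $A$, together with the
successor relation on its vertices, can be expanded by auxiliary relations to
a model of a certain first-order sentence $\varphi_\Sigma$. This sentence
says that each auxiliary atom is true iff it is the head of a rule instance
with a true body, and that no instance of a constraint has a true body. If
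the rules have at most $r$ variables, its quantifier rank is at most $r+2$.
In its models, binary auxiliary relations hold only between the ends of an
edge.

Two elements of a relational structure are {\sl adjacent} if they occur
together in a true atom. We use Hanf's lemma in the following form (Fagin,
Stockmeyer and Vardi 1995): if a bijection between two finite relational
structures preserves the isomorphism type of the pointed ball of radius $3^q$
around each element, then the structures satisfy the same sentences of
quantifier rank at most~$q$. The next proof is the edge-switching argument of
that paper, with the number of predicates taken into account. That a
successor relation does not help with connectivity was first shown by
de~Rougemont [1987].

\begin{lemma}\label{lower}
Suppose that $\Pi$ simulates the cycle test, and fix $r$. A translation with
at most $r$ variables per rule that is correct for all graphs with at most
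$n$ vertices has $\Omega(\log n)$ auxiliary predicates.
\end{lemma}

\begin{proof}
Let $\Sigma$ be such a translation, with $b$ auxiliary predicates. Constants
below depend only on $r$ and on the simulation. Put $\rho=3^{r+2}$ and
$\ell=3\rho+3$. Take the largest $J$ for which the frame and $m=J\ell$ blocks
have at most $n$ vertices; then $J=\Omega(n)$.

Divide $\{1,\dots,m\}$ into consecutive intervals $I_1,\dots,I_J$ of
length~$\ell$. Let $f(t)=t-1$ unless $t$ is the first element of an interval.
Let $f$ send the first element of $I_a$ to the last element of $I_{a+1}$ if
$a<J$, and to~$0$ if $a=J$. Every $t$ is rooted, so $H(f)$ has an expansion
$\cal A$ that satisfies $\varphi_\Sigma$. The truth values of the nullary
predicates will stay fixed. Since $f$ is injective, the degrees in $\cal A$
are bounded by a constant.

For $a<J$, {\sl seam $a$} will mean the edges, and the auxiliary atoms on
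them, between the first block of $I_a$ and the last block of $I_{a+1}$. Call
these its {\sl left} and {\sl right} blocks. Disregard the boundedly many
seams whose blocks come within distance $\ell$ of the frame.

For a remaining seam $a$, every path between its two blocks that avoids the
seam has length at least $\ell-1$. To see this, let {\sl junction $c$}
consist of the last block of $I_c$ and the first block of $I_{c+1}$ (only one
of these exists when $c=0$ or $c=J$). A shorter path cannot reach the frame,
and it cannot run through an interval from one end to the other. So it gets
from one junction to another only through numbered seams. But seam $c$ joins
junctions $c-1$ and $c+1$. These connections form two disjoint paths, and
without seam $a$ they do not lead from junction $a-1$ to junction $a+1$.

Let $L_a$ and $R_a$ be the sets of vertices within distance $\rho$ of the
left and right blocks when seam $a$ is deleted. The {\sl type} of the seam is
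the isomorphism type of the substructure of $\cal A$ on $L_a\cup R_a$, with
the vertices of the two blocks named. These sets have bounded size, so there
are at most $2^{O(b+1)}$ types. Each seam has only boundedly many others
within distance~$\ell$. Unless $b=\Omega(\log n)$, we can therefore find two
seams $a<a'$ of the same type at distance more than $\ell$ from each other.

Switch them. That is, connect the left block of each to the right block of
the other, and carry the auxiliary atoms along with the edges. The result
${\cal A}'$ is an expansion of $H(f')$, where $f'$ is obtained from $f$ by
exchanging two values. The intervals $I_{a+1},\dots,I_{a'}$ form a cycle of
$f'$, so $H(f')$ is not accepted.

We claim that every vertex has isomorphic balls of radius $\rho$ in $\cal A$
and ${\cal A}'$. For a vertex outside $L_a$, $R_a$, $L_{a'}$ and $R_{a'}$ the
ball is unchanged. Take a vertex in $L_a$; the other three cases are
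symmetric. Let $U$ be the set of vertices within distance $2\rho$ of the left
block when seam $a$ is deleted. The ball lies inside $U\cup R_a$ in $\cal A$,
and inside $U\cup R_{a'}$ in ${\cal A}'$. Since $\ell-1=3\rho+2$, in both
unions the two parts are disjoint and are joined only by the seam. So the
identity on $U$, together with the isomorphism from $R_a$ to $R_{a'}$, is an
isomorphism between the two unions. This proves the claim.

By Hanf's lemma, ${\cal A}'$ satisfies $\varphi_\Sigma$. Thus $\Sigma$ is not
correct for $H(f')$, a contradiction.
\end{proof}

For comparisons we use a theorem of Schwentick [1996]: no existential monadic
second-order sentence, in the vocabulary of an edge relation and a linear
order, is true in exactly those finite ordered undirected graphs that are
connected.

\begin{lemma}\label{order}
If $\Pi$ simulates the cycle test, then no translation is correct for all
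graphs, even if its bodies may contain $X<Y$.
\end{lemma}

\begin{proof}
Suppose that $\Sigma$ is such a translation. Let $G$ be an undirected graph
on $\{1,\dots,m\}$. Consider colorings $c$ of $G$ by residues modulo~3 in
which every $t\neq1$ has a neighbor of color $c(t)-1$. Let $f(t)$ be the
least such neighbor, and let $f(1)=0$. If every $t$ is rooted, then $G$ is
connected. If $G$ is connected, then coloring by the distance from vertex~1
makes every $t$ rooted. So $G$ is connected iff, for some such $c$, the
ordered graph $H(f)$ has an expansion that satisfies $\varphi_\Sigma$.

The ordered graph $H(f)$ is first-order definable in $(G,<,c)$ on a bounded
number of copies of the vertices of $G$, with copies of vertex~1 serving for
the frame. Each of its vertices and edges is specified by a vertex of $G$ and
one of boundedly many positions in the frame, block or patterns. Hence the
auxiliary relations can be coded by boundedly many sets of vertices of~$G$.
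This gives an existential monadic definition of connectivity, contrary to
Schwentick's theorem.
\end{proof}

\begin{proof}[Proof of the Theorem]
Part (a) is Lemma~\ref{thin}.

Suppose that $\Pi$ is not $(k^*,d^*)$-thin, and let $A$ be an accepted graph
that shows this. If $\ok\notin\tau_{d_0}(v)$ for some $v$, then
Lemma~\ref{universal} applies. Otherwise $\Pi$ has a goal and $A$ has no
$(k^*,d^*)$-witness. Then $\Pi$ has no backward rules, and
Lemma~\ref{existential} applies. In both cases $\Pi$ simulates the cycle
test. Part (b) now follows from Lemmas~\ref{levels}, \ref{lower}
and~\ref{order}.

By Lemmas~\ref{thin} and~\ref{order}, a thin program cannot simulate the
cycle test. So $\Pi$ is thin iff it is $(k^*,d^*)$-thin, and for (c) it is
enough to decide the latter property. Extend $\Pi$ by rules of the
forms~(\ref{vertex})--(\ref{backward}) with new predicates that express
\begin{itemize}
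\item $p\in\tau_j(X)$, for $j\leq d^*$;
\item ``$(X,S)$ is at the root of a tree that has at most $l$ leaves and
satisfies~(\ref{witness}) with $d=d^*$,'' for $S\subseteq P$ and
$1\leq l\leq k^*$.
\end{itemize}
For the second group, a rule~(\ref{forward}) passes the statement about a
child along an edge. A rule~(\ref{vertex}) then combines a list of children
whose bounds add up to at most $l$, as in~(\ref{witness}).

Whether a graph is a counterexample to $(k^*,d^*)$-thinness depends only on
the set of labels that occur in its least labeling for the extended program.
Identify vertices that have the same color and the same label. The inherited
labeling of the quotient is closed. It is also derived, because the quotient
map preserves colors and edges. So it is the least labeling, and the quotient
of a counterexample is a counterexample. Its number of vertices has a
computable bound, and it remains to check finitely many graphs.
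\end{proof}

If the defined atoms are to be reported to the user, we can allow arbitrary
negation. A {\sl normal graph program} consists of
rules~(\ref{vertex})--(\ref{backward}), where a rule~(\ref{vertex}) may also
have the head $\bot$ and may contain $\no q(X)$ with $q\in P$. A translation
is {\sl faithful} for $A$ if its auxiliary predicates include $P$, and the
models of its completion, restricted to $P$ and the input predicates, are
exactly the answer sets for $\Pi\cup A$. We obtain a converse of Fages'
theorem: a faithful translation exists only if levels can be bounded in
advance.

\begin{corollary}
A normal graph program $\Pi$ has a translation that is faithful for all
graphs iff there is a number $d$ with the following property. For every graph
$A$, every answer set $Z$ for $\Pi\cup A$ has a level mapping
$Z\to\{0,\dots,d\}$ under which each atom of $Z$ is the head of a ground rule
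whose body is true in $Z$ and whose positive body atoms have smaller levels.
This condition is decidable.
\end{corollary}

\begin{proof}
Take $\ok$, $\bad$ and $g$ to be new. For each original predicate $p\in P$,
introduce a unary input predicate $p^\circ$. Replace each $\no p(X)$ by
$\no p^\circ(X)$, and each head $\bot$ by $\bad(X)$. Add the rules
$$\bad(X)\lar p(X),\no p^\circ(X),\qquad
\ok_p(X)\lar p(X),\qquad \ok_p(X)\lar\no p^\circ(X),$$
and define $\ok(X)$ as the conjunction of all $\ok_p(X)$. With the two
standard constraints, this is a graph program $\Pi^\circ$ without a goal. It
accepts an expansion of $A$ iff the atoms $p^\circ(v)$ describe an answer set
for $\Pi\cup A$. One application of $\Phi$ amounts to at least one and at
most $w+1$ rounds of rule applications, with $w$ taken for $\Pi^\circ$. Hence
$\Pi^\circ$ is thin iff the condition in the statement holds.

A faithful translation of $\Pi$ becomes a correct translation of $\Pi^\circ$
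when we add constraints that equate each $p$ with $p^\circ$. A correct
translation of $\Pi^\circ$ becomes, after renaming, a faithful translation of
$\Pi$ when we guess the predicates $p^\circ$. Now apply the theorem
to~$\Pi^\circ$.
\end{proof}

\section{Planning a Trip}

Of the two programs in the introduction, the one with a single target is
$(1,1)$-thin, and the one that requires all vertices to be reachable is not
thin. One might suspect that the quantifier decides the matter. The following
program shows that it does not. It looks for a rail trip on which every stop
can be supplied by road from a depot.

\begin{verbatim}
   supplied(V) :- depot(V).
   supplied(V) :- road(U,V), supplied(U).

   trip(V) :- home(V), supplied(V).
   arrive(V) :- rail(U,V), trip(U).
   trip(V) :- arrive(V), supplied(V).

   g(V) :- trip(V), target(V).
   goal :- g(V).
   :- not goal.
\end{verbatim}
We let $\ok$ hold everywhere and $\bad$ nowhere, and call the program {\it
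Trip}. Let ${\it Trip}'$ be the result of adding the rule
\begin{verbatim}
   supplied(V) :- rail(U,V), supplied(U).
\end{verbatim}

\begin{proposition}
Program {\it Trip} is not thin, and program ${\it Trip}'$ is thin.
\end{proposition}

\begin{proof}
Given $k$ and $d$, take a rail line of $k+1$ towns that leads from the only
home to the only target. Put each town at the end of its own road of $d$
edges from a depot. {\it Trip} accepts this graph. At a town, $\tau_d$
contains nothing but $\ok$. So a node of a witness that claims {\tt g} or
{\tt trip} at a town needs a child on the road of that town. Except at home,
it also needs a child that claims {\tt trip} at the previous town. Hence
every road holds a node. The descendants of that node stay on the road, so
there are more than $k$ leaves.

If ${\it Trip}'$ accepts a graph, then there is a path from a depot to a
home, followed by a rail path to a target. Claim {\tt supplied} all along it,
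{\tt trip} from the home on, and {\tt g} at the end. This is a
$(1,1)$-witness.
\end{proof}

By the theorem, {\it Trip} needs $\Theta(\log n)$ auxiliary predicates when
the number of variables per rule is bounded, while a constant number is
enough for ${\it Trip}'$. Neither program is tight or bounded, and both
problems are in NL. Thus none of these earlier criteria separates them.

\section{Discussion}

Tightness tells us when the completion of a program can be used as it stands.
For the programs considered here, thinness tells us exactly when the
completion method can be rescued by a fixed schematic translation. When it
cannot, the reason is always the one seen in the Hamiltonian cycle example,
and level mappings are as economical as any other remedy of this kind.

Some restriction on the rules is needed for part (c). Given a first-order
sentence about a binary relation, we can write a stratified program that
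checks the sentence on the marked vertices and performs the reachability test
on the others. If the sentence has no finite model, the program accepts
nothing and has a trivial translation. Otherwise the program simulates the
cycle test, with a model of the sentence placed in the frame, and
Lemma~\ref{order} applies unchanged. By Trakhtenbrot's theorem, no algorithm
distinguishes these cases.

The theorem has other limits. The lower bounds concern schematic
translations, and say nothing about arbitrary sets of clauses computed from
the ground program. Recursive predicates with several arguments, as in the
blocks world, are not covered. The decision procedure is a finite search with
very large bounds. Finally, we have not settled the case of programs that
have both a goal and backward rules. There the proof of
Lemma~\ref{existential} breaks down, because an atom can travel back into the
stack of one block, come out in another, and so bypass a block that is not
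rooted.

\section*{Appendix: Definitions}

A ground rule has the form
$$\mathit{Head}\lar B_1,\dots,B_m,\no B_{m+1},\dots,\no B_n,$$
where the $B_i$ are atoms and the head is an atom or $\bot$. Its body is {\sl
true} in a set $Z$ of atoms if $Z$ contains $B_1,\dots,B_m$ and none of
$B_{m+1},\dots,B_n$. A schematic rule stands for those of its ground
instances that satisfy its built-in conditions, such as $X\neq Y$.

To form the {\sl reduct} of a ground program relative to $Z$, drop each rule
that has $\no B$ in its body for some $B\in Z$, and delete the negated atoms
from the remaining rules. The set $Z$ is an {\sl answer set} if it is the set
of atoms derivable from the reduct and $\bot$ is not derivable.

The {\sl completion} of a finite ground program says that each atom is
equivalent to the disjunction of the bodies of the rules with that head, and
that the body of each rule with the head $\bot$ is false. Here $\mathit{not}$
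is read as classical negation.

A finite ground program is {\sl tight} if numbers can be assigned to atoms so
that, in each rule whose head is an atom, the head gets a larger number than
$B_1,\dots,B_m$. Fages' theorem asserts that the answer sets for a tight
program are the models of its completion.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ajtai, M., and Fagin, R. 1990. Reachability is harder for directed than
for undirected finite graphs. {\it Journal of Symbolic Logic} 55:113--150.
\item Ajtai, M., and Gurevich, Y. 1994. Datalog vs first-order logic. {\it
Journal of Computer and System Sciences} 49:562--588.
\item Asuncion, V.; Lin, F.; Zhang, Y.; and Zhou, Y. 2012. Ordered completion
for first-order logic programs on finite structures. {\it Artificial
Intelligence} 177--179:1--24.
\item Babovich, Y.; Erdem, E.; and Lifschitz, V. 2000. Fages' theorem and
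answer set programming. In {\it Proc.\ NMR-2000}.
\item Clark, K. 1978. Negation as failure. In {\it Logic and Data Bases},
293--322. Plenum Press.
\item Cosmadakis, S.; Gaifman, H.; Kanellakis, P.; and Vardi, M. 1988.
Decidable optimization problems for database logic programs. In {\it Proc.\
STOC}.
\item Dawar, A., and Janin, D. 2004. On the bisimulation invariant fragment
of monadic $\Sigma_1$ in the finite. In {\it Proc.\ FSTTCS}.
\item de Rougemont, M. 1987. Second-order and inductive definability on
finite structures. {\it Zeitschrift f\"ur mathematische Logik und Grundlagen
der Mathematik} 33:47--63.
\item Fages, F. 1994. Consistency of Clark's completion and existence of
stable models. {\it Journal of Methods of Logic in Computer Science}
1:51--60.
\item Fagin, R. 1975. Monadic generalized spectra. {\it Zeitschrift f\"ur
mathematische Logik und Grundlagen der Mathematik} 21:89--96.
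\item Fagin, R.; Stockmeyer, L.; and Vardi, M. 1995. On monadic NP vs.\
monadic co-NP. {\it Information and Computation} 120:78--92.
\item Gelfond, M., and Lifschitz, V. 1988. The stable model semantics for
logic programming. In {\it Proc.\ ICLP/SLP}.
\item G\"o\"os, M., and Suomela, J. 2016. Locally checkable proofs in
distributed computing. {\it Theory of Computing} 12(19):1--33.
\item Janhunen, T. 2004. Representing normal programs with clauses. In {\it
Proc.\ ECAI}.
\item Lifschitz, V., and Razborov, A. 2006. Why are there so many loop
formulas? {\it ACM Transactions on Computational Logic} 7:261--268.
\item Lin, F., and Zhao, Y. 2004. ASSAT: Computing answer sets of a logic
program by SAT solvers. {\it Artificial Intelligence} 157:115--137.
\item Lutz, C., and Sabellek, L. 2017. Ontology-mediated querying with the
description logic $\cal EL$: Trichotomy and linear Datalog rewritability. In
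{\it Proc.\ IJCAI}.
\item Schwentick, T. 1996. On winning Ehrenfeucht games and monadic NP. {\it
Annals of Pure and Applied Logic} 79:61--92.
\item Sinz, C. 2005. Towards an optimal CNF encoding of Boolean cardinality
constraints. In {\it Proc.\ CP}.
\end{list}

\end{document}
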